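# Collaborative Learning Needs Consensus

Claude

*Autonomous unpublished manuscript*

### (An Equivalence for Asynchronous, Byzantine and Nonconvex Learning)

## Abstract

In Byzantine collaborative learning, $n$ asynchronous nodes, up to $f$ of them faulty, must approximately agree on an approximate stationary point of their average loss. El-Mhamdi et al. reduced this problem to *averaging agreement*, which is deterministically solvable, and concluded that consensus is not needed. Their reduction also uses a common seed. We prove that, against an omniscient adversary, nonconvex collaborative learning is equivalent to *Byzantine consensus*. Any learning algorithm, whatever its accuracy constant, yields a consensus protocol with the same resilience and, up to a constant factor, the same latency. Conversely, logarithmically many binary decisions at the end of training suffice.

We also find exactly where consensus becomes necessary. For nonnegative, $L$-smooth, $\rho$-weakly convex losses with initial value at most $\mathcal L_{\max}$, the best squared gradient norm that deterministic algorithms can guarantee, as heterogeneity and disagreement vanish, is $2L\rho\mathcal L_{\max}/(L+\rho)$. One proximal step approaches it, and one crash rules out anything better. Against linearly many adaptive corruptions, randomized learning takes expected time $\Omega(n/\log n)$, even with one parameter, exact gradients and constant accuracy.

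## 1 Introduction

Machines that train a model without a trusted server must end up with nearly the same model. They could ensure this by running consensus. But consensus has no deterministic asynchronous solution [12], and it is slow against an adversary who sees everything [9]. Learning appears to ask for much less. The models need only be close, and their gradient need only be small.

El-Mhamdi, Farhadkhani, Guerraoui, Guirguis, Hoang and Rouault [10] made this idea precise. Their algorithm LEARN combines gradient descent with averaging agreement, and they report an equivalence between learning and this primitive. As is customary in nonconvex optimization [13], LEARN returns a random iterate. All nodes must return the same one, so its index is drawn from a common seed.

The analysis of this last step is valid when the attack is independent of the index. However, the adversary of [10] is omniscient, and Byzantine nodes hold the seed too. In this paper we show that the seed cannot be removed cheaply: it does the work of a consensus protocol.

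**Contributions.** Our main result turns any collaborative learning algorithm into a Byzantine consensus protocol (Theorems 1 and 2). It applies to randomized algorithms and preserves latency. It implies that no algorithm whose only randomness is a seed visible to the adversary solves collaborative learning. In particular, Theorem 1 of [10] requires a hidden seed. We also prove a converse (Theorem 3): with averaging agreement and $\log_2T$ calls to binary consensus after $T$ iterations, no seed is needed.

The difficulty is that stationary points do not split into separate classes that could be read as bits. When a double well is slowly tilted, its stationary points trace one connected S-shaped curve. Yet no continuous *function* of the tilt stays near that curve. We therefore run the learning algorithm at many tilts, under a single schedule and with the same coins. Its output must jump somewhere, and all honest nodes see the jump at the same place. There, the algorithm maps two nearly identical inputs to well-separated outputs, and this decides a bit.

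We then determine the exact accuracy that is attainable without consensus (Theorem 4). The threshold is zero for convex losses and positive for every degree of nonconvexity. Finally, we derive a latency lower bound that grows with the number of nodes (Theorem 5).

**Related work: Byzantine learning.** The impossibility results of [10] require $n\le 3f$ or a small accuracy constant. Ours hold for one fault and every constant. Attiya and Schiller [3] show that asynchronous nonconvex SGD cannot survive a network partition. Their algorithms assume a scheduler that does not see the coins. Farhadkhani et al. [11] reduce the gradient cost of robust learning, with a guarantee stated for each node's own output.

The closest impossibility result is due to Tseng and Vaidya [16]. They show that approximate agreement is incompatible with a guarantee on the *value* of an arbitrary cost. That guarantee forces the outputs onto separated points, so one call gives consensus. This argument is not available for stationary points.

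**Related work: Agreement.** We use the impossibility theorem of Fischer, Lynch and Paterson (FLP) [12], and we borrow their idea of changing inputs one node at a time. Biran, Moran and Zaks [4] characterize deterministic solvability with one crash through connectivity. Our deterministic lower bound is an obstruction of this kind. The absence of continuous selections is also classical in root finding [17]. Replaying reliably broadcast steps goes back to Bracha [5] and Coan [7]. Here it forces even faulty nodes to follow the same schedule in many executions at once.

**Structure.** Section 2 defines the problems. Section 3 states the equivalence. Section 4 gives the accuracy threshold and the latency bound. Section 5 concludes. The supplementary material contains the proofs.

## 2 Model and Problem Definitions

### 2.1 Distributed computing assumptions

There are $n$ nodes with authenticated channels. At most $f\ge1$ are corrupted, and $n>3f$. A node takes a first step when it wakes up, and one further step for each message it receives. In a step it may draw fresh random bits, perform a finite computation, send one message to each node, and output.

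The adversary is *omniscient*: it sees all states, messages and past random bits, but not future ones. It controls the corrupted nodes and orders all events. It must wake every honest node and eventually deliver every message between honest nodes. Corruptions are either static or adaptive, and our reductions hold in both models. An adaptive adversary may drop the undelivered messages of a node it corrupts. A node is *honest* if it is never corrupted.

An algorithm may use a *public seed*. This is a random string of fixed length given to all nodes. It is drawn after the losses are fixed, and the adversary sees it before acting.

A *timing* of an execution gives nondecreasing time stamps to its events, so that honest nodes wake at time $0$ and messages between them take at most one unit. The *latency* of the execution is the supremum, over timings, of the time of the last honest output. An algorithm with $R$ rounds in the sense of [10] has latency at most $R$. Latency bounds add under sequential composition, since all events before the last honest node enters a phase can be stamped $0$.

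### 2.2 Machine learning assumptions

Node $j$ has a loss $\mathcal L^{(j)}:\mathbb R^d\to\mathbb R$. All norms are Euclidean, and the initial point is $0$.

**Assumption 1.** Each loss is nonnegative, has an $L$-Lipschitz gradient, and satisfies $\mathcal L^{(j)}(0)\le\mathcal L_{\max}$.

**Assumption 2.** Each node can draw independent unbiased estimates of its gradient, with variance at most $\sigma^2$.

**Assumption 3.** Each function $\mathcal L^{(j)}+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.

The first two assumptions are those of [10]. The third is automatic for $\rho=L$, and means convexity for $\rho=0$. The *heterogeneity* is
$$K=\max_{j,k}\sup_\theta\|\nabla\mathcal L^{(j)}(\theta)-\nabla\mathcal L^{(k)}(\theta)\|.$$
A bar denotes an average over honest nodes, and $\Delta_2(\vec\theta)$ is the diameter of their vectors.

### 2.3 Collaborative learning

**Definition 1.** An algorithm solves *$C$-collaborative learning* if, given $\delta,\kappa>0$, for all losses with $K\le\kappa$ and every adversary, the honest nodes output almost surely and
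$$\mathbb E\,\Delta_2(\vec\theta)^2\le\delta^2,\qquad \mathbb E\,\|\nabla\bar{\mathcal L}(\bar\theta)\|^2\le(1+\delta)^2C^2\kappa^2 .$$

The definition in [10] has $K$ in place of $\kappa$, so it implies this one. We also need a version with explicit accuracy.

**Definition 2.** An *$(\varepsilon,\delta,\kappa)$-learner with error $\beta$* is an algorithm with the following property. For all losses with $K\le\kappa$ and every adversary, the honest nodes output almost surely, and with probability at least $1-\beta$,
$$\Delta_2(\vec\theta)\le\delta,\qquad\|\nabla\bar{\mathcal L}(\bar\theta)\|\le\varepsilon .\tag{1}$$

### 2.4 Averaging agreement and consensus

**Definition 3** ([10]). A deterministic algorithm $\mathrm{Avg}$ solves *$C$-averaging agreement* if, for every parameter $N$, inputs $\vec x$ and adversary, its outputs $\vec y$ satisfy $\Delta_2(\vec y)\le2^{-N}\Delta_2(\vec x)$ and $\|\bar y-\bar x\|\le C\Delta_2(\vec x)$.

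By [10, Theorem 6], such an algorithm exists for $n>3f$, with $C=4f/\sqrt{n-f}$. By [10, Theorem 4], for $n\ge7f$ one can take $C=3$ and latency $O(N)$. These results are stated for exactly $n-f$ honest nodes. They extend to larger honest sets by averaging over subsets of that size.

**Definition 4.** In *consensus with error $\beta$*, the adversary gives each node a bit when waking it. Every honest node decides almost surely. Every honest decision is the input of some honest node. With probability at least $1-\beta$, all honest decisions are equal. *Byzantine consensus* is the case $\beta=0$.

## 3 The Equivalence

### 3.1 From consensus to collaborative learning

A *path of losses* of length $\Lambda$ is a family $(\mathcal L_p)$, indexed by a closed interval of length $\Lambda$, whose members satisfy our assumptions and
$$\|\nabla\mathcal L_p(\theta)-\nabla\mathcal L_q(\theta)\|\le|p-q|\qquad\text{for all }p,q,\theta.$$
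Its *hysteresis* is
$$H=\inf_{\gamma\text{ continuous}}\ \max_p\ \|\nabla\mathcal L_p(\gamma(p))\| .$$

The reduction has a block size $s\in\{1,\dots,f\}$. Put $f_s=f$ if $s=1$, and $f_s=f-s$ otherwise.

**Theorem 1.** *Consider a path of length $\Lambda$ and hysteresis $H>\varepsilon+L\delta+2\kappa$, and let $M=\lceil n/s\rceil\lceil\Lambda/\kappa\rceil$. Let $\mathcal A$ be an $(\varepsilon,\delta,\kappa)$-learner with error $\beta$ for losses on this path, tolerating $f$ faults. Then Algorithm 1 solves consensus with error $3M\beta$ and tolerates $f_s$ faults. It uses no randomness beyond that of $\mathcal A$.*

*If $\mathcal A$ has latency at most $R$, then Algorithm 1 has latency at most $3R+6$. If $\mathcal A$ has expected latency at most $R$, then Algorithm 1 has expected latency at most $9MR+6$.*

**The copies.** Split the nodes into $B=\lceil n/s\rceil$ blocks of size at most $s$. Split the parameter interval evenly at $p_0<\dots<p_S$, where $S=\lceil\Lambda/\kappa\rceil$. The nodes run $2M+1$ copies of $\mathcal A$. In copy $I_0$ every node has loss $\mathcal L_{p_0}$. For $k=tB+i$, with $0\le t<S$ and $1\le i\le B$, we define the following.

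- In copy $I_k$, blocks $1,\dots,i$ have loss $\mathcal L_{p_{t+1}}$ and the others have $\mathcal L_{p_t}$.
- In copy $J_k$, a node with bit $b$ has the loss that it has in $I_{k-1+b}$.
- The set $E_k$ is block $i$ if $s\ge2$, and is empty if $s=1$.
- The set $U_k$ is $\{\theta:\|\nabla\mathcal L_{p_t}(\theta)\|<H-\kappa\}$. We write $y\sim_k y'$ if $y$ and $y'$ lie in the same connected component of $U_k$.

**The common schedule.** The nodes never send the messages of $\mathcal A$. Instead, node $j$ reliably broadcasts *records* $(j,1),(j,2),\dots$. The first contains a bit. Each later one contains a pointer to another record. Every record also contains a random string, long enough for one step in each copy.

A bit is *justified* at a node once that node has delivered it as the input of $f_s+1$ senders. A node *accepts* a delivered record $(j,1)$ once its bit is justified. It accepts a delivered record $(j,m)$ with $m>1$ once it has accepted $(j,m-1)$ and the record pointed to.

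Each node replays its own records and its accepted records in every copy. Record $(j,1)$ is the wake-up step of $j$, and supplies the bit of $j$ for the copies $J_k$. Record $(j,m)$ is the step in which $j$ receives the message sent to it by the step pointed to. If a copy has no such message, the record has no effect on that copy. All copies use the record's random string and the same public seed.

> **Algorithm 1: JUMP, at node $j$.**
>
> 1. Reliably broadcast the input bit. Let $b_j$ be the first bit to become justified.
> 2. Issue record $(j,1)$ with bit $b_j$. From now on, even after deciding, answer each accepted record that sends a message to $j$ in some copy by issuing one record that points to it.
> 3. Wait for your own outputs $y_0,\dots,y_M$ in $I_0,\dots,I_M$. Let $k$ be the least index with $y_{k-1}\not\sim_k y_k$. If there is none, decide $b_j$ and skip steps 4 and 5.
> 4. Wait until the accepted records show outputs in $J_k$ of $2f_s+1$ nodes outside $E_k$. Set $c=0$ if a majority of these outputs $y$ satisfy $y\sim_k y_{k-1}$, and $c=1$ otherwise.
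> 5. Decide $c$ if it is justified, and $b_j$ otherwise.

To apply Theorem 1 we need a path with large hysteresis. Define
$$\varepsilon_*=\sqrt{\frac{2L\rho\,\mathcal L_{\max}}{L+\rho}} .$$

**Proposition 1.** *For $\rho>0$ and every $d\ge1$, there is a path of piecewise quadratic losses with length $2\varepsilon_*(2+L/\rho)$ and hysteresis at least $\varepsilon_*$.*

These losses depend on one coordinate, so the relations $\sim_k$ are easy to compute. By rescaling, we state the next result for $L=\rho=\mathcal L_{\max}=1$. It holds even for $\sigma=0$.

**Theorem 2.** *Let $C$ be any constant, and let $1/\kappa$ be an integer that is at least $1200(1+C^2)\lceil n/s\rceil$. Suppose an algorithm solves $C$-collaborative learning with $\delta=\kappa$ and has latency at most $R$. Then Byzantine consensus with $f_s$ faults is solvable, without a seed, with expected latency $O(R+1)$. If $R$ bounds only the expected latency, the bound is $O\big(n(R+1)/(s\kappa)\big)$.*

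*Moreover, no algorithm whose only randomness is a public seed solves $C$-collaborative learning.*

The choice $s=1$ loses no resilience. When $f=\Theta(n)$ and $C=O(1)$, the choice $s=\Theta(f)$ makes $\kappa$ a constant.

**Remark 1.** With exact gradients and either averaging algorithm of [10], the only randomness in LEARN is its seed. Theorem 2 therefore applies to LEARN when the seed is visible. Its proof in [10] equates the expectation at the random index with the average over all indices, and this is the step that needs independence. Knowing $K>0$ exactly does not help (Remark 2).

### 3.2 Converse reduction

Let $0<\delta\le1$ and $C>0$. Put
$$\nu=\frac\delta2,\qquad\eta=\frac\nu L,\qquad\zeta=\min\Big\{\frac{\delta C}{108(1+C)},\ \frac{\delta L}{6\kappa}\Big\}.$$
Let $T\ge1$ be the least power of two with $T\ge L\mathcal L_{\max}/(\nu^3C^2\kappa^2)$. Let $N=\lceil\log_2(T/\zeta)\rceil$ and $b=\max\{1,\lceil nT\sigma^2/(\zeta\kappa)^2\rceil\}$.

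> **Algorithm 2: SELECT, at an honest node.**
>
> 1. Set $\theta_1=0$. For $t=1,\dots,T$, average $b$ gradient estimates at $\theta_t$ to get $g_t$, compute $\gamma_t=\mathrm{Avg}_N(g_t)$, and set $\theta_{t+1}=\theta_t-\eta\gamma_t$.
> 2. Start from the interval $\{1,\dots,T\}$ and halve it $\log_2T$ times. Each time, propose to consensus a half that contains a minimizer of $\|\gamma_t\|$ over the current interval, and keep the decided half.
> 3. Output $\theta_t$ for the remaining index $t$.

**Theorem 3.** *Given $C$-averaging agreement and Byzantine consensus, Algorithm 2 solves $2C$-collaborative learning. It uses no seed.*

With the polynomial-latency consensus protocol of Huang, Pettie and Zhu [14], this gives collaborative learning against an adaptive omniscient adversary for all $n>3f$, with polynomial expected latency.

Theorem 2, and Theorem 3 with $3$-averaging agreement, give the following comparison. Let $R_{\rm cons}(n,f)$ be the optimal expected latency of Byzantine consensus.

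**Corollary 1.** *Let $L=\rho=\mathcal L_{\max}=1$. Fix $C\ge6$ and $\alpha\in(0,1/7)$, and fix $\delta=\kappa$ to be the inverse of a large enough integer. For $\alpha n\le f\le n/7$, the optimal expected latency of $C$-collaborative learning lies between $R_{\rm cons}(n,f-\lceil\alpha f\rceil)$ and $R_{\rm cons}(n,f)$, up to multiplicative and additive constants independent of $n$.*

### 3.3 Particular cases

**Homogeneous learning.** Hysteresis also occurs in ordinary statistical models. Consider fitting the mixture $\frac12\mathcal N(\theta,1)+\frac12\mathcal N(-\theta,1)$ to an unlabeled point at $2$ and a labeled point $X$. Up to a constant, the negative log-likelihood is
$$\ell(\theta,X)=\tfrac12(\theta-X)^2+\tfrac12\theta^2-\log\cosh2\theta+2 .$$
Let $\mathcal L_p$ be its expectation when $X\in\{-6,6\}$ has mean $p\in[-3,3]$.

**Proposition 2.** *This path has hysteresis at least $1/2$. Suppose that, whenever all nodes share the same $p$, an algorithm draws at most $m$ samples per node, has latency at most $R$, and achieves (1) with $\varepsilon=1/8$ and $\delta=1/16$ except with probability $\beta\le1/(2304n^2m)$. Then Byzantine consensus is solvable with expected latency $O(R+1)$.*

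So even with i.i.d. data, a failure probability $\beta\to0$ with $o(1/\beta)$ samples requires consensus.

**Synchronous networks.** With synchronous rounds and crash faults, the copies can share a schedule simply by bundling their messages. Take $s=1$, let each node use its input bit in the copies $J_k$, and let it decide $0$ exactly when its own output $y$ in $J_k$ satisfies $y\sim_k y_{k-1}$. Lemma 4 below then gives consensus with no extra round. Hence, by the lower bound for consensus [1], deterministic learning with $\varepsilon+L\delta<\varepsilon_*$ needs at least $f+1$ rounds.

## 4 The Price of Nonconvexity

### 4.1 Optimal accuracy without consensus

**Theorem 4.** *Assume exact gradients.*

1. *If $\varepsilon>\varepsilon_*$, there is $\kappa>0$ such that, for every $\delta>0$, a deterministic $(\varepsilon,\delta,\kappa)$-learner with error $0$ exists. Its only communication is one call to averaging agreement.*
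2. *If $\varepsilon+L\delta<\varepsilon_*$, no such deterministic learner exists for any $\kappa>0$, however much it communicates. This holds even if $d=1$ and the only possible fault is one crash.*

In the first part, each node takes one proximal step, a standard device for weakly convex functions [8].

In the setting of [10] we have $\rho=L$, so $\varepsilon_*^2=L\mathcal L_{\max}$. The initial point already satisfies $\|\nabla\bar{\mathcal L}(0)\|^2\le2L\mathcal L_{\max}$. In the worst case, then, deterministic learning improves on doing nothing by a factor of exactly two.

The threshold also bounds the length of a hidden seed. Suppose the only randomness is $r$ uniform bits unknown to the adversary, and the two expectations of Definition 1 are at most $\delta^2$ and $\varepsilon^2$. An adversary who guesses the bits is right with probability $2^{-r}$. So fixing the bits gives a deterministic $(2^{r/2}\varepsilon,2^{r/2}\delta,\kappa)$-learner, and
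$$r\ \ge\ 2\log_2\frac{\varepsilon_*}{\varepsilon+L\delta}.$$

### 4.2 Lower bound on latency

**Theorem 5.** *Let corruptions be adaptive, let $f\ge4$, and choose $\kappa$ as in Theorem 2 with $s=\lfloor f/2\rfloor$. If a $C$-collaborative learning algorithm with $\delta=\kappa$ has latency at most $R$, then*
$$R+1=\Omega\Big(\frac{f^2}{n\log n}\Big).$$
*If $f=\Theta(n)$ and $C=O(1)$, one may take $\kappa$ constant, and the expected latency is $\Omega(n/\log n)$.*

In contrast, for convex losses and $n\ge7f$, the learner of Theorem 4 reaches any fixed accuracy with latency independent of $n$, once $\kappa$ is a small enough constant.

## 5 Conclusion

Averaging agreement controls the bias that faulty nodes introduce. Nonconvex learning also requires a choice among stationary points, and against an omniscient adversary this choice is equivalent to Byzantine consensus. It becomes necessary exactly at accuracy $\varepsilon_*$, and it can be postponed until training ends. Trusted randomness revealed only after training can make the choice too, just as a common coin solves consensus [15].

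**Limitations.** The results are worst-case, and they rely on the requirement that honest outputs be close. They do not apply when each node may keep a different stationary point. The reduction preserves latency but not communication cost. It publishes the learner's coins, so it says nothing about algorithms that rely on private channels. The converse loses a factor of two in $C$.

---

# Supplementary Material

## A The Equivalence

### Preliminary lemmas

We use two deterministic primitives, both available for $n>3f$.

*Reliable broadcast* [5]. For a given sender and sequence number, nodes uncorrupted so far never deliver different values. From a sender uncorrupted so far, they deliver only what it broadcast. A value that an honest node broadcasts or delivers at time $t$ is delivered by all honest nodes by time $t+3$.

*Graded agreement* (the voting protocol of [6]). Each node inputs a bit, outputs a bit, and may *commit* to its output. If all honest inputs are $v$, all honest nodes commit to $v$. If one honest node commits to $v$, all honest nodes output $v$. The latency is $O(1)$.

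The first lemma is the usual amplification argument [2, 5].

**Lemma 1.** *Suppose consensus with error $1/4$ is solvable with expected latency $R\le\infty$, possibly with a public seed. Then Byzantine consensus is solvable without a seed, and all honest nodes halt in expected time $O(R+1)$. If the seed is the only randomness, Byzantine consensus is solvable deterministically.*

*Proof.* Let $\beta_z$ and $R_z$ be the worst-case error and expected latency when the seed is $z$. The adversary chooses everything, including the inputs, after seeing $z$. Hence $\mathbb E\beta_z\le1/4$ and $\mathbb ER_z\le R$. By Markov's inequality, some $z$ has $\beta_z\le3/4$ and $R_z\le3R$. Fix this $z$. If no randomness remains, then $\beta_z\in\{0,1\}$, so $\beta_z=0$.

Otherwise, alternate this protocol with graded agreement, feeding each output into the next call, and decide upon first committing. Both steps preserve unanimity, so validity and agreement always hold. All honest nodes decide right after the first attempt in which they agree.

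The bounds for different attempts multiply, even if attempts overlap. Indeed, the largest failure probability, or expected latency, that the adversary can still obtain in a given attempt is a supermartingale. Each random draw affects only one attempt, so products of these processes are supermartingales. The expected latency is therefore at most $\sum_{i\ge0}(3/4)^i(3R+O(1))$.

To halt, a node announces its decision, adopts and announces any bit announced by $f+1$ nodes, and stops after $2f+1$ equal announcements. This adds constant time. ∎

**Lemma 2.** *Let $d=1$ and $p\in[-P,P]$, and assume $\mathcal L_p'(\theta)=-\mathcal L_{-p}'(-\theta)$. Suppose a continuous function $u:[-P,0]\to(-\infty,0]$ satisfies $\mathcal L_p'(u(p))\ge a$ for all $p\le0$, and $\mathcal L'_{-P}\ge a$ on $[u(-P),\infty)$. Then $H\ge a$.*

*Proof.* Suppose $\gamma$ is continuous and $|\mathcal L_p'(\gamma(p))|<a$ for all $p$. Then $\gamma(-P)<u(-P)$, and $\gamma(p)\ne u(p)$ for all $p\le0$. Hence $\gamma(0)<u(0)\le0$. The curve $p\mapsto-\gamma(-p)$ satisfies the same hypothesis, so also $-\gamma(0)<0$. This is a contradiction. ∎

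### A.1 Reduction from consensus to collaborative learning

Fix an adversary against Algorithm 1. The *relevant* nodes of a copy $I_k$ are the honest nodes. Those of a copy $J_k$ are the honest nodes outside $E_k$. Every copy has at least $n-f$ relevant nodes. A copy *succeeds* if the outputs and losses of its relevant nodes satisfy (1).

**Lemma 3.** *In each copy, the relevant nodes output almost surely, and the copy succeeds with probability at least $1-\beta$. Each copy has a latency $R'$ that obeys the worst-case or expected bound of $\mathcal A$. In every timing of Algorithm 1, its relevant nodes produce their outputs by time $3R'+3$.*

*Proof.* We first check that the replay makes progress. There are at least $2f_s+1$ honest inputs, so one bit occurs $f_s+1$ times among them. Thus every honest node issues its first record by time $3$.

Suppose an honest node issues a record at time $t$. Its acceptance depends on finitely many records and input broadcasts. By time $t$, that node has broadcast or delivered each of them. So all honest nodes accept the record by time $t+3$, and answer it if required. Restamp each replayed step from $t$ to $\max\{t-3,0\}/3$. In every copy, honest nodes now wake at time $0$, and each message between them is received exactly once, within one unit. This gives the bound $3R'+3$.

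Now consider $I_k$. We build an adversary against a stand-alone run of $\mathcal A$ on the fixed losses of $I_k$. It internally simulates Algorithm 1 and its adversary, and it corrupts the same nodes at the same moments. When an uncorrupted node is about to issue a record that is a step of $I_k$, the new adversary schedules that step of $\mathcal A$. By omniscience it reads the random bits of the step, and it places them in the record. It draws all other random bits of the simulation itself. Whether a record is a step of $I_k$ is known before its random string is drawn, so the simulation has the correct distribution.

The message received in such a step is always available. If its sender is uncorrupted, reliable broadcast ensures that sender and receiver replayed the same records, so the message was really sent. If the sender is corrupted, the adversary fabricates the message. By the progress argument above, the schedule is admissible. Thus the replay of $I_k$ is distributed as an execution of $\mathcal A$, and it inherits the guarantees of $\mathcal A$.

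Next consider $J_k$ with $s\ge2$. Use the same construction, but also corrupt $E_k$ at the start. This makes at most $f_s+s=f$ corruptions. Nodes outside $E_k$ have their losses from $I_k$ whatever their bits are. Their losses are therefore fixed in advance, as Definition 2 requires.

Finally, let $s=1$. Then $I_{k-1}$ and $I_k$ differ at one node, and all honest nodes that accept its first record see the same bit. So, at all honest nodes, $J_k$ coincides with one and the same copy among $I_{k-1}$ and $I_k$. It terminates, and its latency is that of this copy. In this case the probability and latency claims are to be read in the following sense: $J_k$ succeeds whenever both of these copies do, and adds nothing to the largest latency among the copies. ∎

**Lemma 4.** *Suppose all copies succeed. For every $k\geq 1$, the relevant outputs of $I_{k-1}$ lie in one component $V_k^0$ of $U_k$. Those of $I_k$ lie in one component $V_k^1$, and those of $J_k$ lie in one component $V_k^*$. Moreover, $V_k^0\ne V_k^1$ for some $k$.*

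*Proof.* Write $k=tB+i$. In each of the three copies, the average loss is a convex combination of $\mathcal L_{p_t}$ and $\mathcal L_{p_{t+1}}$. The average output $\bar\theta$ therefore satisfies $\|\nabla\mathcal L_{p_t}(\bar\theta)\|\le\varepsilon+\kappa$. On the closed ball of radius $\delta$ around $\bar\theta$, we get
$$\|\nabla\mathcal L_{p_t}\|\le\varepsilon+\kappa+L\delta<H-\kappa .$$
This ball is connected, lies in $U_k$, and contains all relevant outputs. This proves the first claims.

Suppose $V_k^0=V_k^1$ for all $k$, and let $y_0,\dots,y_M$ be the outputs of one honest node. The sets $U_{tB+1},\dots,U_{(t+1)B}$ are one and the same open set. So $y_{tB}$ and $y_{(t+1)B}$ lie in one of its components, and a curve inside it joins them. Parametrize this curve by $[p_t,p_{t+1}]$ and concatenate over $t$. The result is a continuous $\gamma$ with
$$\|\nabla\mathcal L_p(\gamma(p))\|\le\|\nabla\mathcal L_{p_t}(\gamma(p))\|+\kappa<H\qquad\text{for }p\in[p_t,p_{t+1}].$$
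By compactness, the maximum over $p$ is below $H$. This contradicts the definition of $H$. ∎

**Proof of Theorem 1.** An honest node decides only a justified bit, which is the input of an honest node. So validity always holds.

Each copy has at least $n-f\ge2f_s+1$ relevant nodes. By Lemma 3, the waits in steps 3 and 4 end almost surely. If $R'$ is the largest latency of a copy, all relevant outputs are produced by time $3R'+3$ and accepted by time $3R'+6$. Bounding a maximum by a sum of at most $2M+1\le3M$ terms gives the bound on expected latency.

By a union bound, all copies succeed with probability at least $1-3M\beta$. Assume they do. By Lemma 4, every honest node finds the same index $k$, namely the least one with $V_k^0\ne V_k^1$. Among the outputs used in step 4, at least $f_s+1$ are honest, and these lie in $V_k^*$. So every honest node computes the same bit $c$, with $c=0$ exactly when $V_k^*=V_k^0$.

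It remains to show that $c$ is justified at each honest node $j$ when it reaches step 5. Suppose not. Then every first record accepted by $j$ carries the bit $1-c$. On the records accepted by $j$, copy $J_k$ therefore coincides with $I_{k-c}$. These records show an honest output, so $V_k^*=V_k^{1-c}$. If $c=0$, this gives $V_k^*\ne V_k^0$. If $c=1$, it gives $V_k^*=V_k^0$. Both contradict the value of $c$. Hence all honest nodes decide $c$. ∎

**Proof of Proposition 1.** It suffices to treat $d=1$, since the losses can ignore the other coordinates. Put $a=\varepsilon_*$ and $w=a/\rho$. Let $g$ be the odd function with
$$g(\theta)=-\rho\theta\quad(0\le\theta\le w),\qquad g(\theta)=\min\{L(\theta-w)-a,\ a\}\quad(\theta\ge w).$$
Let $W'=g$ and $W(0)=\mathcal L_{\max}$. Then $W$ is even, $W\le\mathcal L_{\max}$ on $[-w,w]$, and
$$\min W=\mathcal L_{\max}-\frac{a^2}{2\rho}-\frac{a^2}{2L}=0 .$$

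Let $P=Lw+2a$, and define the path on $[-P,P]$ as follows.

- For $-Lw\le p\le0$, let $\mathcal L_p(\theta)=W(\theta+p/L)$.
- For $p=-Lw-c$ with $0\le c\le2a$, let $\mathcal L_p(\theta)=W(\theta-w)$ for $\theta\le0$. Extend it by $\mathcal L_p'(\theta)=\max\{g(\theta-w),\,c-a\}$ for $\theta\ge0$.
- For $p>0$, let $\mathcal L_p(\theta)=\mathcal L_{-p}(-\theta)$.

The first two definitions agree at $c=0$, because $g\ge-a$. In the second, the derivative is continuous at $0$, because $g(-w)=a\ge c-a$. Each $\mathcal L_p'$ is piecewise linear with slopes in $[-\rho,L]$, and it is $1$-Lipschitz in $p$. Each loss is at least a translate of $W$, so it is nonnegative. Its value at $0$ is a value of $W$ on $[-w,w]$. We thus have a path of length $2P=2a(2+L/\rho)$.

Finally, let $u(p)=\min\{0,-w-p/L\}$. Then $\mathcal L_p'(u(p))=g(-w)=a$ for all $p\le0$, and $\mathcal L'_{-P}=a$ on $[0,\infty)$. Lemma 2 gives $H\ge a$. ∎

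**Proof of Theorem 2.** Proposition 1 gives a path with $\Lambda=6$ and $H\ge1$. By Markov's inequality, the algorithm is a $(\frac12,\frac14,\kappa)$-learner with error
$$\beta\le16\kappa^2+4(1+\kappa)^2C^2\kappa^2\le16(1+C^2)\kappa^2 .$$
Since $\frac12+\frac14+2\kappa<1$, Theorem 1 applies with $M=6\lceil n/s\rceil/\kappa$. It gives consensus with error
$$3M\beta\le288(1+C^2)\lceil n/s\rceil\kappa<\tfrac14 .$$
Lemma 1 now gives both latency bounds. If the seed is the only randomness, take $s=1$. Lemma 1 then gives deterministic consensus with $f\ge1$ faults, contrary to FLP [12]. ∎

**Remark 2.** The proof also covers algorithms that are promised $K=\kappa$ exactly. Far to the right, all derivatives on the path equal $a$. There, add to the derivative of node $j$ a nonnegative tent of height $\kappa$ and slopes $\pm\rho$, on an interval reserved for $j$. Every copy then has $K=\kappa$. The average derivative on these intervals is still at least $a>\varepsilon$, so condition (1) is unchanged.

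### A.2 Reduction from collaborative learning to consensus

**Proof of Theorem 3.** Let $\xi$ be the largest value of $\|g_t^{(j)}-\nabla\mathcal L^{(j)}(\theta_t^{(j)})\|$ over honest nodes $j$ and iterations $t\le T$. Summing second moments over all batches drawn by uncorrupted nodes gives
$$\mathbb E\xi^2\le nT\sigma^2/b\le\zeta^2\kappa^2 .$$
The estimates below hold in every execution.

*Drift.* Put $X=\kappa+2\xi$ and $D_t=\Delta_2(\vec\theta_t)$. We have $\Delta_2(\vec g_t)\le X+LD_t$ and $D_1=0$. Averaging agreement gives
$$LD_{t+1}\le LD_t+\nu2^{-N}(X+LD_t).$$
Since $\nu2^{-N}\le\zeta/T$, it follows that $X+LD_t\le e^\zeta X\le(1+2\zeta)X$. Write $\Gamma=(1+2\zeta)X$. Then $\Delta_2(\vec g_t)\le\Gamma$ and $LD_t\le2\zeta X$. Consequently,
$$\|\bar\gamma_t-\nabla\bar{\mathcal L}(\bar\theta_t)\|\le Z:=C\Gamma+2\zeta X+\xi .$$

*Descent.* We have $\bar\theta_{t+1}=\bar\theta_t-\eta\bar\gamma_t$, so smoothness gives
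$$\bar{\mathcal L}(\bar\theta_{t+1})\le\bar{\mathcal L}(\bar\theta_t)-\eta\|\bar\gamma_t\|\big((1-\nu/2)\|\bar\gamma_t\|-Z\big).$$
Let $m=\min_t\|\bar\gamma_t\|$ and $v=(1-\nu/2)m-Z$. If $v>0$, every iteration lowers the loss by at least $\eta v^2$. In either case, $v\le\sqrt{\mathcal L_{\max}/(\eta T)}\le\nu C\kappa$. Hence
$$m\le(1+\nu)(Z+\nu C\kappa).$$

*Selection.* Every honest value $\|\gamma_t^{(j)}\|$ is within $2^{-N}\Gamma$ of $\|\bar\gamma_t\|$. Each decided half was proposed by an honest node. So each halving raises the minimum of $\|\bar\gamma_t\|$ over the current interval by at most $2\cdot2^{-N}\Gamma$. The final index $t$ therefore satisfies $\|\bar\gamma_t\|\le m+2\zeta\Gamma$, and
$$\|\nabla\bar{\mathcal L}(\bar\theta_t)\|\le(2+\nu)Z+(1+\nu)\nu C\kappa+2\zeta\Gamma .$$

Since $\zeta\le1$, we have $Z\le C\kappa+6(1+C)(\zeta\kappa+\xi)$ and $2\zeta\Gamma\le12(\zeta\kappa+\xi)$. With $\nu\le1/2$, this gives
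$$\|\nabla\bar{\mathcal L}(\bar\theta_t)\|\le(2+3\nu)C\kappa+27(1+C)(\zeta\kappa+\xi).$$
By Minkowski's inequality, the root mean square of the right side is at most
$$(2+\tfrac32\delta)C\kappa+54(1+C)\zeta\kappa\le2(1+\delta)C\kappa .$$
The diameter of the outputs is at most $2\zeta X/L$, whose root mean square is at most $6\zeta\kappa/L\le\delta$. ∎

### A.3 Homogeneous learning

**Proof of Proposition 2.** We have $\mathcal L_p'(\theta)=2\theta-2\tanh2\theta-p$. So the losses are $2$-smooth and form a path of length $6$. They are nonnegative, because $\log\cosh2\theta\le2|\theta|$.

For $p\le0$, we have $\mathcal L_p'(-\frac12)\ge2\tanh1-1>\frac12$. Also, $\mathcal L'_{-3}\ge1$ on $[-\frac12,\infty)$. Lemma 2, with $u\equiv-\frac12$, gives $H\ge\frac12$.

Let $\kappa=1/(16nm)$, and suppose all nodes have parameters within $\kappa$ of some $p$. Under $p$, each value of $X$ has probability at least $1/4$. This probability changes by at most $\kappa/12$ at each node. For any adversary, the law of the execution therefore has density at most $(1+\kappa/3)^{nm}\le2$ with respect to its law when all parameters equal $p$.

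So the algorithm is a $(\frac18+\kappa,\frac1{16},\kappa)$-learner on this path, with error $2\beta$ and latency at most $R$. Since $\frac18+\frac2{16}+3\kappa<\frac12$, Theorem 1 applies with $s=1$ and $M=96n^2m$. The resulting error is at most $576n^2m\beta\le\frac14$, and Lemma 1 concludes. ∎

## B The Price of Nonconvexity

### B.1 Proof of Theorem 4

*Upper bound.* Choose $\mu>0$ so small that $\lambda=\rho+\mu$ satisfies
$$a_\lambda:=\sqrt{\frac{2L\lambda\mathcal L_{\max}}{L+\lambda}}<\varepsilon .$$
The function $F_j=\mathcal L^{(j)}+\frac\lambda2\|\cdot\|^2$ is smooth and $\mu$-strongly convex. Let $z_j^*$ be its minimizer, and let $G=\|\nabla\mathcal L^{(j)}(z_j^*)\|=\lambda\|z_j^*\|$. A nonnegative $L$-smooth function satisfies $\|\nabla\mathcal L\|^2\le2L\mathcal L$. Hence
$$\mathcal L_{\max}\ge F_j(0)\ge F_j(z_j^*)\ge\frac{G^2}{2L}+\frac{G^2}{2\lambda},$$
which gives $G\le a_\lambda$.

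By local gradient descent, node $j$ finds $z_j$ with $\|\nabla F_j(z_j)\|\le\kappa$. It then outputs $\mathrm{Avg}_N(z_j)$, for a $C$-averaging agreement algorithm $\mathrm{Avg}$.

Strong convexity gives $\|z_j-z_j^*\|\le\kappa/\mu$. Since $\|\nabla F_k(z_j^*)\|\le\kappa$, it also gives $\|z_j^*-z_k^*\|\le\kappa/\mu$. Thus $\Delta_2(\vec z)\le3\kappa/\mu$, and we choose $N$ so that $2^{-N}\cdot3\kappa/\mu\le\delta$. For any honest $j$, the average output $\bar\theta$ is within $(3C+2)\kappa/\mu$ of $z_j^*$. Therefore
$$\|\nabla\bar{\mathcal L}(\bar\theta)\|\le a_\lambda+\kappa+(3C+2)L\kappa/\mu ,$$
which is at most $\varepsilon$ for small enough $\kappa$.

*Lower bound.* A learner for $\kappa$ is also a learner for every smaller value. So we may assume $\varepsilon+L\delta+2\kappa<\varepsilon_*$. Apply Theorem 1 to the path of Proposition 1, with $s=f=1$ and $\beta=0$. This gives deterministic consensus, contrary to FLP.

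FLP needs only executions with at most one crash. In such an execution of Algorithm 1, every node of every copy follows $\mathcal A$, except that one node may stop and lose its undelivered messages. So the learner needs to tolerate only one crash. ∎

### B.2 Proof of Theorem 5

We use the following result of Efron [9, Theorem 2.1]. Let $1\le t<n/3$. Consider any synchronous Byzantine consensus protocol that uses only local coins, is always correct, and halts almost surely, against a full-information, strongly adaptive, rushing adversary with $t$ corruptions. Its worst-case expected number of rounds is $\Omega(t^2/(n\log(n+1)))$.

Theorem 2 and Lemma 1 give a seedless, halting, asynchronous protocol with $t=f-s\ge f/2$ and expected latency $O(R+1)$. Run it in synchronous rounds. Efron's adversary is a special case of our adaptive adversary, and stamping events by their round is a timing. Hence $R+1=\Omega(f^2/(n\log n))$.

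If $f=\Theta(n)$ and $C=O(1)$, take the largest admissible $\kappa$. Then $n/(s\kappa)=O(1)$, so the second bound of Theorem 2 gives the same conclusion for the expected latency. ∎
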